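# Stretching the Model Output to Cap the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreisler, Carmon and Hinder showed that clipping a model's output makes adaptation to an unknown distance and Lipschitz constant statistically free, provided every sample objective is convex and Lipschitz. We ask what happens when only the loss function and the population objective are convex. Clipping then fails: at any fixed sample size, a loose enough distance bound leaves it with no nontrivial guarantee. We overcome this by also *stretching* the output, that is, multiplying its deviation from the reference model by a learned constant. With $p$-dimensional outputs and $N$ samples, our method has optimality gap $O\big(LD\sqrt{\ln(p\ln N/\delta)/N}\big)$, however loose the distance bound is and with no information on the Lipschitz constant. We prove that the $\ln p$ term is necessary, so the output dimension takes over the role of the distance uncertainty. Our upper and lower bounds match whenever $\delta\le 1/\ln N$.

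## 1 Introduction

We consider the model–loss problem of Kreisler, Carmon and Hinder [1]:

$$\operatorname*{minimize}_{x}\ F(x):=\mathbb E_{s\sim\mathcal P}\,f(x;s),\qquad f(x;s):=h(m(x;s);s).$$

The loss $h$ is 1-Lipschitz. The Lipschitz constant $L$ of the model $m$ is unknown, and the distance $D$ from the initial weight $x_0$ to an optimum is only known to lie in $[1,\rho]$.

By clipping $m(x;s)$ around $m(x_0;s)$, [1] obtains two guarantees. Their Theorem 1 attains the known-parameter rate for every $\rho$, but requires each $f(\cdot;s)$ to be convex. Their Corollary 1 requires only that $F$ be convex, but its bound diverges as $\rho\to\infty$.

The decomposition offers a third place to assume convexity, which [1] does not use: the loss. Standard losses are convex in the model output, even when a nonlinear model makes $f(\cdot;s)$ non-convex. This raises a question.

> *If the loss and the population objective are convex, can we learn at a rate independent of $\rho$?*

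### Our contributions

The answer is no for clipped models. It is yes once we add a scalar $K\ge1$ and predict

$$m(x_0;s)+K\operatorname{clip}_c\big(m(x;s)-m(x_0;s)\big). \tag{1}$$

The reason is that a convex Lipschitz function on $\mathbb R^p$ is almost homogeneous outside a bounded number of scales. Between two such scales, a model trained at a small radius and then stretched does about as well as any model in that range. The learner can therefore compete with the optimum without locating it.

Let $\kappa:=\min\{p,\ln_+\ln_+\rho\}$, where $p$ is the output dimension and $\ln_+t:=\ln(e+t)$. We prove three results.

- **Upper bound (Theorem 1).** Predictors of the form (1) attain the gap $O\big(LD\sqrt{\ln(\kappa\ln_+N/\delta)/N}\big)$, even for heavy-tailed models. The method needs no bounds on $L$. It makes $O(\kappa N\ln_+^2N)$ model and gradient evaluations, which also stays bounded as $\rho\to\infty$.
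- **The output dimension matters (Theorem 2).** For a suitable output norm, every way of modifying the output incurs a gap of $\Omega\big(LD\min\{1,\sqrt{\ln(\kappa/\delta)/N}\}\big)$. This holds with a single weight and a known $L$.
- **Stretching and convexity are both needed (Theorem 3).** If $K=1$, or if the loss may be non-convex, then $\kappa$ must be replaced by $\ln_+\ln_+\rho$, even for $p=1$.

The table shows the term that adaptivity adds to $\ln(1/\delta)$ in the optimal rate when $F$ is convex. Each entry is tight up to constant factors and an additive $\ln\ln N$.

| Loss | Clipped models | Arbitrary output modification |
|---|---|---|
| Lipschitz | $\ln\ln\ln\rho$ | $\ln\ln\ln\rho$ |
| Convex and Lipschitz | $\ln\ln\ln\rho$ | $\min\{\ln p,\ \ln\ln\ln\rho\}$ |

### Paper outline

Sections 2 and 3 cover earlier work and notation. Section 4 presents the method. Section 5 presents the lower bounds and the remaining gaps. The appendices contain the full proofs.

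## 2 Related Work

**Parameter-free methods.** Lawrence et al. [4] remove all dependence on $\rho$ when $L$ is known, and [1] extends this to unknown $L$. Both results rely on convex sample objectives.

For convex $F$, the closest result is [1, Corollary 1]. Its gap is $O\big(LD\sqrt{\ln_+(\tilde a/\delta)\ln_+(\tilde a)/N}\big)$, where $\tilde a\ge\ln_+\rho\cdot\ln_+\sqrt N$ also grows with the uncertainty in $L$. Our Corollary 1 improves this for every Lipschitz loss.

We borrow bisection over scales from Carmon and Hinder [3]. We derive a search range for $L$ from gradients at $x_0$, following the self-bounding idea of Zhao et al. [7].

**Lower bounds.** Proper learners pay a polynomial price when both $L$ and $D$ are unknown [2, 5, 6], and this is the price that clipping removes. Carmon and Hinder [2, Theorem 2] also prove a $\sqrt{\ln\ln\rho}$ price by reduction from noisy binary search [9, 10]. That bound allows one gradient query per sample, whereas ours allow unrestricted access to every sample.

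Our low-dimensional construction uses prefix hashing, as in protocols for the greater-than function [11]. Its norm is modeled on James's tree space [12].

**Improper learning.** We use the class of output modifications defined in [1, Appendix D]. Learning a direction and a magnitude separately is standard in weight space [8], and here we rescale in output space. Extrapolating away from a reference output also appears in practice, for example in classifier-free guidance [13].

## 3 Notation

Weights lie in a closed convex set $\mathcal X\subseteq\mathbb R^d$ with the Euclidean norm $\|\cdot\|_2$. Outputs lie in $\mathbb R^p$ with an arbitrary norm $\|\cdot\|$, whose dual is $\|\cdot\|_*$. Each $h(\cdot;s)$ is 1-Lipschitz on $\mathbb R^p$.

The objective $F$ is convex with a minimizer $x_\star$, and $D:=\max\{1,\|x_\star-x_0\|_2\}\le\rho$. For all $x,x'\in\mathcal X$ we assume

$$\mathbb E\|m(x;s)-m(x';s)\|^2\le L^2\|x-x'\|_2^2,\qquad \mathbb E\nabla f(x;s)\in\partial F(x),\qquad \mathbb E\|\nabla f(x;s)\|_2^2\le L^2. \tag{2}$$

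The second-moment-Lipschitz models of [1] satisfy (2). In our lower bounds $f$ is piecewise linear, and $\nabla f$ denotes a one-sided derivative.

A *learner* knows $m$, $h$, $\rho$ and $\delta$, and receives i.i.d. samples. It returns a predictor $q(s)\in\mathbb R^p$ that depends on $s$ only through the function $m(\cdot;s)$. Its *gap* is $\mathbb E\,h(q(s);s)-F(x_\star)$. We write $\operatorname{clip}_c(y):=y\min\{1,c/\|y\|\}$, with $\operatorname{clip}_c(0):=0$.

It is convenient to center everything at $x_0$. Let

$$\bar h(y;s):=h(m(x_0;s)+y;s)-h(m(x_0;s);s).$$

An *offset* is a function $u(s)\in\mathbb R^p$, which represents the predictor $m(x_0;s)+u(s)$. Define

$$\Phi(u):=\mathbb E\,\bar h(u(s);s),\qquad \|u\|_{\mathcal P}:=\big(\mathbb E\|u(s)\|^2\big)^{1/2},\qquad \Phi_\star:=F(x_\star)-F(x_0).$$

The gap of $u$ is $\Phi(u)-\Phi_\star$. A weight $x$ has offset $u_x(s):=m(x;s)-m(x_0;s)$. Finally, let

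$$g(R):=\min\{F(x)-F(x_0):x\in\mathcal X,\ \|x-x_0\|_2\le R\}.$$

This function is convex and non-increasing, with $g(0)=0$ and $g(R)=\Phi_\star$ for $R\ge D$.

In the upper bound, $n$ is an integer confidence parameter and $\varepsilon:=\sqrt{n/N}$. Lemmas 1–6 assume $1\le n\le N/4$.

## 4 A parameter-free method that exploits a convex loss

### 4.1 Tools from prior work

The first tool trains a model at a given radius. It combines two published results, stated in Appendix A.

**Lemma 1.** *Let $\ell\ge L$ and $R>0$. Clipped SGD on $N$ samples returns $x_R\in\mathcal X$ with $\|x_R-x_0\|_2\le R$. Median of means on $N$ further samples returns an estimate $\hat g(R)$ of $\Phi(u_{x_R})$. With probability at least $1-2e^{-n}$,*

$$\Phi(u_{x_R})\le g(R)+\eta R\qquad\text{and}\qquad|\hat g(R)-g(R)|\le\eta R,$$

*where $\eta:=C_1\ell\varepsilon$ and $C_1$ is a universal constant.*

The second tool is a sample-splitting variant of the clipped model selection in [1, Proposition 1], which builds on [4].

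**Lemma 2.** *There is a procedure that takes offsets $u_1,\dots,u_M$ and $2N$ fresh samples, and returns $\hat u=\operatorname{clip}_c(u_i)$ for some $i$ and $c$. With probability at least $1-7Me^{-n}$,*

$$\Phi(\hat u)\le\min_i\Psi(u_i),\qquad\text{where }\ \Psi(u):=\Phi(u)+37\varepsilon\|u\|_{\mathcal P}.$$

It therefore suffices to produce a short list containing an offset with $\Psi(u)\le\Phi_\star+O(LD\varepsilon)$.

### 4.2 Warm-up: a homogeneous loss

Suppose that $L$ is known and that $\bar h(Ky;s)=K\bar h(y;s)$ for all $K>0$. Train once, at radius 1, and stretch the result by $\rho$. Convexity of $g$ gives $g(1)\le\Phi_\star/D$, so with high probability

$$\Psi(\rho\,u_{x_1})\le\rho\,\big(\Phi_\star/D+O(L\varepsilon)\big).$$

If the bracket is negative, then $\rho\ge D$ makes the right-hand side at most $\Phi_\star+O(LD\varepsilon)$. If it is not, the zero offset satisfies the same bound. Thus two candidates suffice for every $\rho$.

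### 4.3 The scales at which a convex loss bends

We now show that the warm-up applies piecewise to every convex loss.

**Lemma 3.** *If $h(\cdot;s)$ is convex, there is a set $\mathcal B(s)$ of at most $2N(3N)^p$ integers with the following property. Whenever $a\le b$ are integers and $[a,b)\cap\mathcal B(s)=\emptyset$,*

$$\bar h(2^{b-a}y;s)\le2^{b-a}\,\bar h(y;s)+3\cdot2^b/N\qquad\text{for all }\|y\|\le2^a. \tag{3}$$

We call the elements of $\mathcal B(s)$ the *bends* of $s$. For the absolute loss with residual $r\ne0$ at $x_0$, the integers in $[\log_2|r|-1,\ \log_2(N|r|)]$ suffice.

Bends vary between samples. However, if an interval around a fixed scale contains no observed bend, it rarely contains a new one.

**Lemma 4.** *Fix an integer $j_\star$ and let $\mathcal B:=\bigcup_{i\le N}\mathcal B(s_i)$. With probability at least $1-2e^{-n}$, all integers $a\le j_\star\le b$ with $[a,b)\cap\mathcal B=\emptyset$ satisfy*

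$$\mathbb P_{s\sim\mathcal P}\big([a,b)\cap\mathcal B(s)\ne\emptyset\big)\le2\varepsilon^2. \tag{4}$$

Across such an interval, stretching scales the risk almost linearly.

**Lemma 5.** *Let $a\le b$ satisfy (4) and let $K=2^{b-a}$. If $\|u\|_{\mathcal P}\le\sigma$ and $\sigma\sqrt N\le2^a\le2\sigma\sqrt N$, then*

$$\Phi\big(K\operatorname{clip}_{2^a}(u)\big)\le K\big(\Phi(u)+10\sigma\varepsilon\big).$$

We prove Lemmas 2–5 in Appendix B.

### 4.4 The algorithm and its guarantee

Let $\mathcal G:=\{1,2,4,\dots,2^{\lceil\log_2\rho\rceil}\}$ be the grid of radii. The algorithm cuts $\mathcal G$ into blocks at the observed bends and bisects over the blocks. The following quantities bound the search depth and the list size, and set the confidence parameter:

$$Q:=1+\big\lfloor\log_2\min\{1+2N^2(3N)^p,\ |\mathcal G|\}\big\rfloor,\qquad \bar M:=1+2Q(2+\log_2N),\qquad n:=\lceil\ln(12\bar M/\delta)\rceil.$$

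> **Algorithm 1: Bisection with output stretching**
>
> *Input:* $x_0$, $\rho$, $\delta$, and five independent batches of $N$ samples.
>
> 1. If $4n>N$, return the reference model. Otherwise, start a list with the zero offset.
> 2. On batch 1, compute the union $\mathcal B$ of the bends, and the $4n$-th largest value $G$ of $\|\nabla f(x_0;s_i)\|_2$.
> 3. For each $\ell\in\{2^i:i\in\mathbb Z\}\cap[G\varepsilon,\ 2G/\varepsilon]$:
>    - Let $\lambda(R):=\log_2(\ell R)+\lceil\tfrac12\log_2N\rceil$. Split $\mathcal G$ into blocks by cutting between $R$ and $2R$ whenever $\lambda(R)\in\mathcal B$.
>    - While blocks remain, probe the median one, whose smallest and largest radii are $R$ and $R'$:
>      - Apply Lemma 1 at radii $R$ and $2R$, using batches 2 and 3.
>      - Add $u_{x_R}$ and $(R'/R)\operatorname{clip}_{2^{\lambda(R)}}(u_{x_R})$ to the list.
>      - If $\hat g(R)-\hat g(2R)>3C_1\ell\varepsilon R$, keep only the later blocks. Otherwise, keep only the earlier blocks.
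> 4. Apply Lemma 2 to the list, using batches 4 and 5, and return the result.

Since $\operatorname{clip}_{c'}(K\operatorname{clip}_c(y))=K\operatorname{clip}_{\min\{c,c'/K\}}(y)$, the output has the form (1).

**Theorem 1.** *Let $\delta\in(0,1/2)$, and suppose every $h(\cdot;s)$ is convex. Algorithm 1 makes $O(\kappa N\ln_+^2N)$ model and gradient evaluations. With probability at least $1-\delta$, its gap is at most*

$$O\left(LD\sqrt{\frac{\ln(\kappa\ln_+N/\delta)}{N}}\right).$$

As in [1], the count excludes operations that involve only the loss. Finding the bends requires model outputs only at $x_0$, but for a generic loss it takes $N^{O(p)}\ln_+\rho$ loss evaluations.

Making every radius its own block turns stretching off and gives a result for general losses.

**Corollary 1.** *For any 1-Lipschitz loss, a learner that returns a clipped model ($K=1$) attains the bounds of Theorem 1 with $\ln_+\ln_+\rho$ in place of $\kappa$.*

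**Proof outline for Theorem 1 (full proof in Appendix C).** Either $x_0$ is already good, or some guess $\ell$ lies in $[L,2L]$. For that guess, consider the block containing the first grid radius at or above $D$. The search path to this block depends only on batch 1, so a union bound over $Q$ probes makes all estimates along it accurate. The search can then leave the path only at a radius where $g$ is nearly flat, and the model trained there is good. If the search reaches the block, Lemma 5 lets us repeat the warm-up inside it.

## 5 Lower bounds

Both theorems below hold for all $N,p,\rho\ge1$, $L>0$ and $\delta\in(0,1/4]$, with a universal constant $c_0>0$. The learner receives $N$ samples, may be randomized, and may know $L$. The hard instances have $d=1$.

**Theorem 2.** *For every learner there is an instance with a convex loss, and outputs in a normed space of dimension at most $p$, on which with probability greater than $\delta$ the gap is at least*

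$$c_0\,LD\min\left\{1,\sqrt{\frac{\ln(\kappa/\delta)}{N}}\right\}.$$

**Theorem 3.** *The same bound holds with scalar outputs, and with $\ln_+\ln_+\rho$ in place of $\kappa$, in each of the following cases:*

*(a) the loss is the absolute loss, and the learner returns (1) with $K=1$ and $c\in[0,\infty]$;*

*(b) the learner is arbitrary, and the loss may be non-convex.*

For fixed $N$ and large enough $\rho$, the instances in Theorem 3 have Lipschitz models and force a gap of $\Omega(LD)$. Convexity of the sample objectives therefore cannot be dropped from [1, Theorem 1].

**Proof outline (full proofs in Appendix D).** We arrange $2^H$ possible distances as the leaves of a binary tree. At each node, the wrong subtree holds a complete decoy problem, and each sample overwrites the decoy with probability $0.9$. The overwriting makes $F$ exactly convex. With fewer than about $\ln H$ informative samples, some decoy along the true path is likely never to be overwritten. The learner cannot tell that decoy from the truth, which gives Theorem 3.

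For Theorem 2, we write each non-convex sample objective as a convex loss composed with one fixed curve. Hashing the nodes of the tree places this curve in dimension $O(H^5)$. We then show that leaving the curve does not help, because the norm of any good output reveals the leaf.

**What remains open.** Theorems 1 and 2 match when $\delta\le1/\ln N$ or $\kappa\ge\ln N$. Otherwise they can differ by an additive $\ln\ln N$ under the square root, which we have not been able to remove.

Theorem 2 also uses a specially built output norm. For the $\ell_1$ norm our proof gives only $\ln\ln p$ in place of $\ln p$, and we do not know the correct dependence on $p$ for Euclidean outputs.

Finally, the method needs some finite $\rho$ as input. Its guarantee concerns the expected loss, and individual stretched predictions can be large.

## A Well-known results

**Clipped SGD** [2, Proposition 1a]. Assume (2) and $\ell\ge L$. Run $N$ steps with step size $R/(\ell\sqrt N)$, gradient clipping at $\ell/\varepsilon$, and projection onto $\mathcal X\cap\{x:\|x-x_0\|_2\le R\}$. With probability at least $1-e^{-n}$, the average iterate is $O(\ell R\varepsilon)$-optimal on that set. As observed in [1, Appendix C], the proof uses convexity only of $F$.

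**Median of means** [14, Theorem 4.1]. From $N\ge4n$ copies of a variable with variance at most $\sigma^2$, this estimator has error $O(\sigma\varepsilon)$ with probability at least $1-e^{-n}$.

These two results give Lemma 1, because $\bar h(u_{x_R}(s);s)$ has second moment at most $L^2R^2$ and $\Phi(u_{x_R})\ge g(R)$.

**Empirical Bernstein bounds** [15, Theorems 4 and 10]. Let $\bar V$ and $\hat v$ be the sample mean and sample variance of $N\ge2$ copies of $V\in[-c,c]$. With probability at least $1-5e^{-n}$,

$$|\bar V-\mathbb EV|\le\tau:=\sqrt{\frac{2\hat vn}{N}}+\frac{14cn}{3(N-1)}\qquad\text{and}\qquad\sqrt{\hat v}\le\sqrt{\operatorname{Var}V}+c\sqrt{\frac{8n}{N-1}}. \tag{5}$$

## B Proofs of lemmas

### B.1 Clipping at an order statistic

**Lemma 6.** *Let $X\ge0$ satisfy $\mathbb EX^2\le\sigma^2$, and let $c$ be the $4n$-th largest of $N$ independent copies. With probability at least $1-2e^{-n}$, we have $c\le\sigma/\varepsilon$ and $\mathbb E_X(X-c)_+\le3\sigma\varepsilon$.*

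*Proof.* Markov's inequality gives $\mathbb P(X>\sigma/\varepsilon)\le n/N$. By a Chernoff bound, at least $4n$ copies exceed $\sigma/\varepsilon$ with probability at most $e^{-4n+(e-1)n}\le e^{-n}$.

Let $t$ be the least nonnegative number with $\mathbb P(X>t)\le8n/N$. If $t=0$, then $c\ge t$. Otherwise $\mathbb P(X\ge t)\ge8n/N$, and the lower Chernoff bound gives $c\ge t$ with probability at least $1-e^{-n}$. When $c\ge t$, Cauchy–Schwarz yields $\mathbb E(X-c)_+\le\sigma\sqrt{8n/N}\le3\sigma\varepsilon$. ∎

### B.2 Proof of Lemma 2

Let $c_i$ be the $4n$-th largest value of $\|u_i(s)\|$ on the first $N$ samples. Set $V_i(s):=\bar h(\operatorname{clip}_{c_i}(u_i(s));s)$, so that $|V_i|\le\min\{c_i,\|u_i\|\}$. Compute $\bar V_i$ and $\tau_i$ from (5) on the other $N$ samples. Return the clipped offset that minimizes $\bar V_i+\tau_i$.

Write $\sigma_i:=\|u_i\|_{\mathcal P}$. With probability at least $1-7Me^{-n}$, Lemma 6 and (5) hold for every $i$. Then $c_i\le\sigma_i/\varepsilon$, so $\sqrt{\hat v_i}\le5\sigma_i$ and

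$$\tau_i\le(5\sqrt2+28/3)\,\sigma_i\varepsilon\le17\sigma_i\varepsilon.$$

Since the loss is 1-Lipschitz, Lemma 6 also gives $\mathbb EV_i\le\Phi(u_i)+3\sigma_i\varepsilon$. Hence, for every $i$,

$$\Phi(\hat u)\le\bar V_i+\tau_i\le\mathbb EV_i+2\tau_i\le\Phi(u_i)+37\sigma_i\varepsilon.\qquad∎$$

### B.3 Proof of Lemma 3

For $j\in\mathbb Z$, define $h_j(z):=2^{-j}\bar h(2^jz;s)$ on the unit ball. Each $h_j$ is 1-Lipschitz with values in $[-1,1]$. Convexity and $\bar h(0;s)=0$ imply $h_j\le h_{j+1}$.

Fix a $(1/N)$-net of the unit ball with at most $(3N)^p$ points. Put $j$ in $\mathcal B(s)$ if $\lfloor Nh_j(z)\rfloor\ne\lfloor Nh_{j+1}(z)\rfloor$ at some net point $z$. For each $z$, these integers are non-decreasing in $j$ and lie in $[-N,N]$, so they change at most $2N$ times. This bounds $|\mathcal B(s)|$.

If $[a,b)$ contains no bend, then $h_b-h_a\le1/N$ on the net, and so $h_b-h_a\le3/N$ on the ball. Taking $z=2^{-a}y$ and multiplying by $2^b$ gives (3). ∎

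### B.4 Proof of Lemma 4

Let $b_0$ be the least integer such that $[j_\star,b_0)$ meets $\mathcal B(s)$ with probability greater than $n/N$. Set $b_0=\infty$ if there is none.

If $b_0$ is finite, then $[j_\star,b_0)$ misses $\mathcal B$ with probability at most $(1-n/N)^N\le e^{-n}$. Outside this event, every $b$ in the statement is smaller than $b_0$. Thus $[j_\star,b)$ meets $\mathcal B(s)$ with probability at most $\varepsilon^2$. The same argument applies to $[a,j_\star)$. ∎

### B.5 Proof of Lemma 5

Let $\tilde u:=\operatorname{clip}_{2^a}(u)$. Then

$$\Phi(\tilde u)\le\Phi(u)+\mathbb E(\|u\|-2^a)_+\le\Phi(u)+\sigma^2/2^a\le\Phi(u)+\sigma/\sqrt N.$$

Let $E$ be the set of samples with a bend in $[a,b)$. Outside $E$, inequality (3) gives $\bar h(K\tilde u;s)\le K\bar h(\tilde u;s)+6K\sigma/\sqrt N$. On $E$, the Lipschitz property gives $\bar h(K\tilde u;s)\le K\bar h(\tilde u;s)+2K\|\tilde u\|$.

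By (4) and Cauchy–Schwarz, $\mathbb E[\|\tilde u\|\mathbf 1_E]\le\sqrt2\,\sigma\varepsilon$. Since $1/\sqrt N\le\varepsilon$, taking expectations gives

$$\Phi(K\tilde u)\le K\Phi(u)+(7+2\sqrt2)K\sigma\varepsilon\le K\big(\Phi(u)+10\sigma\varepsilon\big).\qquad∎$$

## C Proof of Theorem 1

We have $Q=O(\kappa\ln_+N)$, so $\bar M=O(\kappa\ln_+^2N)$ and $n=O(\ln(\kappa\ln_+N/\delta))$. It suffices to prove a gap of $O(LD\varepsilon)$. If $4n>N$, the reference model has gap at most $LD\le2LD\varepsilon$, so assume $4n\le N$.

There are at most $2+\log_2N$ guesses $\ell$. By Lemma 3, each has at most $\min\{1+2N^2(3N)^p,|\mathcal G|\}$ blocks, and therefore at most $Q$ probes. The list thus has at most $\bar M$ entries, and the evaluation count is $O(\bar MN)$.

The list is independent of batches 4 and 5. By Lemma 2, it remains to find an entry with $\Psi(u)\le\Phi_\star+O(LD\varepsilon)$.

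**The guess for $L$.** By Lemma 6, with probability at least $1-2e^{-n}$,

$$G\le L/\varepsilon\qquad\text{and}\qquad\|\mathbb E\nabla f(x_0;s)\|_2\le G+3L\varepsilon.$$

If $G\le L\varepsilon$, convexity of $F$ gives $\Psi(0)=0\le\Phi_\star+4LD\varepsilon$, and we are done. Otherwise $L\in[G\varepsilon,G/\varepsilon]$, so the algorithm tries the least power of two $\ell\ge L$. Fix this deterministic value $\ell\le2L$, and let $\eta=C_1\ell\varepsilon$.

**The target block.** Let $R_\star$ be the least grid radius with $R_\star\ge D$. Then $R_\star\le2D$, and every smaller grid radius is less than $D$. Call the block containing $R_\star$ the *target*. Apply Lemma 4 with $j_\star=\lambda(R_\star)$, which is deterministic.

Given batch 1, the bisection path leading to the target is fixed and contains at most $Q$ blocks. With probability at least $1-4Qe^{-n}$, the conclusion of Lemma 1 holds at $R$ and $2R$ for the smallest radius $R$ of each of them. We assume these events and distinguish three cases.

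**Case 1: the search leaves the path before reaching the target.** A block after the target has $R>D$, so $g(R)=g(2R)$ and $\hat g(R)-\hat g(2R)\le3\eta R$. At such a block the search moves toward the target.

The departure therefore occurs at an earlier block, where $R<D$ and $\hat g(R)-\hat g(2R)\le3\eta R$. It follows that $g(R)-g(2R)\le6\eta R$. If $2R\ge D$, then $g(2R)=\Phi_\star$. If $2R<D$, convexity gives

$$\frac{g(R)-g(D)}{D-R}\le\frac{g(R)-g(2R)}{R}\le6\eta.$$

Either way $g(R)\le\Phi_\star+6\eta D$, and so $\Psi(u_{x_R})\le\Phi_\star+(7\eta+37L\varepsilon)D$.

In the remaining cases the search probes the target. Let $R\le R_\star\le R'$ be its smallest and largest radii.

**Case 2: $R=R_\star$.** Then $g(R)=\Phi_\star$, so $\Psi(u_{x_R})\le\Phi_\star+2(\eta+37L\varepsilon)D$.

**Case 3: $R<R_\star$.** Then $R<D\le R'$, and convexity gives $g(R)\le(R/D)\Phi_\star$.

Set $a=\lambda(R)$, $b=\lambda(R')$ and $\sigma=\ell R$. The definition of a block gives $[a,b)\cap\mathcal B=\emptyset$, so (4) holds. The definition of $\lambda$ gives $\sigma\sqrt N\le2^a\le2\sigma\sqrt N$.

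The stretched entry $u=(R'/R)\operatorname{clip}_{2^a}(u_{x_R})$ satisfies $\|u\|_{\mathcal P}\le\ell R'$. By Lemma 5,

$$\Psi(u)\le\frac{R'}{R}\big(g(R)+\eta R+10\ell R\varepsilon\big)+37\ell R'\varepsilon\le R'\beta,\qquad\text{where }\ \beta:=\frac{\Phi_\star}{D}+\eta+47\ell\varepsilon.$$

Since $R'\ge D$, for either sign of $\beta$ we obtain

$$\min\{\Psi(0),\Psi(u)\}\le\min\{0,R'\beta\}\le D\beta=\Phi_\star+O(LD\varepsilon).$$

The total failure probability is at most $(4+4Q+7\bar M)e^{-n}\le12\bar Me^{-n}\le\delta$. ∎

**Proof of Corollary 1.** Run the algorithm with $\mathcal B=\mathbb Z$ and $Q=1+\lfloor\log_2|\mathcal G|\rfloor$. All blocks are singletons, so $K=1$ and Case 3 cannot occur. The rest of the proof does not use convexity of the loss. ∎

## D Proofs of Theorems 2 and 3

Replacing $m$ by $tm$ and $h(y;s)$ by $t\,h(y/t;s)$ multiplies both $L$ and the gap by $t$. We may therefore work with any convenient constant $L$.

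The known-parameter bound in [1, Appendix D] gives a gap of $\Omega\big(LD\min\{1,\sqrt{\ln(1/\delta)/N}\}\big)$ with probability greater than $\delta$. It applies to all learners and uses scalar outputs, the absolute loss and $D=1$. So it remains to prove the bounds with $\ln\kappa$, respectively $\ln\ln_+\ln_+\rho$, under the square root, with probability greater than $1/4$. We may assume that this quantity exceeds a large constant.

### D.1 Hiding a leaf

Take a complete binary tree of depth $H\ge2$ with leaves $1,\dots,J$, where $J=2^H$. Identify each node with its set of leaves.

A *configuration* $\omega$ chooses one child of every internal node. Following these choices from the root leads to a leaf $k=k(\omega)$ along the *true path*. Each internal node $I$ also receives an independent flag $\xi_I\sim\operatorname{Bernoulli}(0.9)$.

Define vectors $W^I\in\mathbb R^I$ recursively, and write $\mu^I:=\mathbb E_\xi W^I$. At a leaf, $W^I=-0.8$. At an internal node $I$, concatenate the vectors of its children. If $\xi_I=1$, overwrite the part belonging to the unchosen child $O$ with

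$$\frac{\pm0.8\cdot\mathbf 1-0.1\,\mu^O}{0.9},$$

using $+$ if $O$ is the right child and $-$ otherwise. Let $W$ be the vector at the root.

**Lemma 7.** *The vector $W$ has the following properties.*

*(i) $W\in[-1,1]^J$, with $\mathbb EW_j=-0.8$ for $j\le k$ and $\mathbb EW_j=0.8$ for $j>k$.*

*(ii) If $I$ is on the true path, $\xi_I=1$, and the unchosen child $O$ is the right child, then $W_j\ge0.8$ for all $j\in O$.*

*(iii) Let $\omega$ be uniform. Given $M\le\log_{10}H$ independent draws of $W$ under $\omega$, every estimator of $k$ errs with probability at least $0.31$.*

*Proof.* The overwriting rule makes the mean on $O$ equal to $\pm0.8$. By induction, each $\mu^I$ equals $-0.8$ up to and including the leaf reached from $I$, and $0.8$ after it. Overwritten entries therefore have magnitude $0.72/0.9=0.8$ or $0.88/0.9<1$. Along the true path, chosen children are never overwritten. This proves (i) and (ii).

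For (iii), call a node *silent* if its flag is zero in all $M$ draws. This happens with probability $10^{-M}\ge1/H$, independently across nodes and of $\omega$. Thus the true path contains a silent node with probability at least $1-1/e$.

On this event, flip the choice at the highest silent node of the true path, keeping all flags fixed. This map is a measure-preserving involution, and it changes $k$.

The map does not change the data. At a silent node the vector is a plain concatenation, whichever child is chosen. At each ancestor, the overwritten values depend only on the unchosen subtree, which is untouched. Hence any estimator errs with probability at least $(1-1/e)/2>0.31$. ∎

### D.2 From leaves to distances

Let $R_0=0$ and $R_j=100^{j-1}$ for $1\le j\le J$. Take $\mathcal X=[0,R_J]$ and $x_0=0$. We will always choose $H$ so that $R_J\le\rho$.

For $z\in[-1,1]^J$, let $\phi(\cdot;z)$ be the continuous function with $\phi(0;z)=0$ and slope $z_j$ on $[R_{j-1},R_j]$. By Lemma 7(i),

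$$\mathbb E\,\phi(x;W)=0.8\,\big(|x-R_k|-R_k\big). \tag{6}$$

Let $\pi:=\min\{1,\log_{10}H/(10N)\}$. Each sample has a bit $A\sim\operatorname{Bernoulli}(\pi)$. *Active* samples ($A=1$) carry a draw of $W$, and inactive samples carry no information on $\omega$.

By Markov's inequality, at most $\log_{10}H$ samples are active with probability at least $0.9$. So for every estimator of $k$ there is an $\omega$ under which it errs with probability at least $0.9\cdot0.31>1/4$.

In each construction below, $m$ and $h$ do not depend on $\omega$, and $F(x)-F(0)$ equals $\sqrt\pi$ times (6). Thus $F$ is convex, $D=R_k$, and $\Phi_\star=-0.8\sqrt\pi R_k$. We will show:

> $(\ast)$ A predictor with gap at most $0.4\sqrt\pi R_k$ determines a number in $[0.4R_k,\,16R_k]$, by a rule that does not depend on $\omega$.

These intervals are disjoint for different $k$. Hence $(\ast)$ implies that for some $\omega$, with probability greater than $1/4$, the gap exceeds

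$$0.4\sqrt\pi\,D=\Omega\Big(D\min\big\{1,\sqrt{\ln H/N}\big\}\Big). \tag{7}$$

### D.3 Proof of Theorem 3

Take $H=\lfloor\log_2\log_{100}\rho\rfloor$. Then (7) is the required bound, and it suffices to verify $(\ast)$.

**(a)** For each active sample, round $W$ independently to $Z\in\{-1,1\}^J$ with $\mathbb E[Z\mid W]=W$. Give every sample an independent uniform sign $\zeta$. Set

$$m(x;s)=\zeta A\pi^{-1/2}\phi(x;Z),\qquad h(y;s)=\big|y+\zeta\pi^{-1/2}R_J\big|.$$

Condition (2) holds with $L=1$. For $|y|\le\pi^{-1/2}R_J$ we have $\bar h(y;s)=\zeta y$. Therefore, with $c'=c\sqrt\pi$,

$$\Phi(\operatorname{clip}_c(u_x))=\sqrt\pi\;\mathbb E\operatorname{clip}_{c'}(\phi(x;Z)).$$

A gap of at most $0.4\sqrt\pi R_k$ forces the last expectation to be at most $-0.4R_k$. Since $|\phi(x;Z)|\le x$, this requires $x\ge0.4R_k$.

Suppose that $x\ge4R_k$. The interval $(x/4,x)$ meets at most two linear pieces, both with index greater than $k$. Each has slope $+1$ with probability $0.9$. So with probability at least $0.8$ the slope is $+1$ throughout the interval, in which case $\phi(x;Z)\ge x/2$. Consequently,

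$$\mathbb E\operatorname{clip}_{c'}(\phi(x;Z))\ge0.8\min\{c',x/2\}-0.2\min\{c',x\}\ge0,$$

a contradiction. Thus $x\in[0.4R_k,4R_k]$.

**(b)** Let $\Pi$ be the projection onto $\mathcal X$, and set

$$m(x;s)=A\pi^{-1/2}x,\qquad h(y;s)=A\pi^{-1/2}\phi\big(\Pi(\sqrt\pi\,y);W\big).$$

Again (2) holds with $L=1$. All active samples share the same function $m(\cdot;s)$, so a predictor takes a single value $y$ on them. By (6), its gap is $0.8\sqrt\pi\,|\Pi(\sqrt\pi y)-R_k|$. A gap of at most $0.4\sqrt\pi R_k$ thus places $\Pi(\sqrt\pi y)$ in $[R_k/2,\,3R_k/2]$. ∎

### D.4 A convex loss in low dimension

**Lemma 8.** *There are a normed space of dimension $O(H^5)$, a $2.02$-Lipschitz curve $\Gamma$ from $\mathcal X$ into it with $\Gamma(0)=0$, and convex 1-Lipschitz functions $h_z$ for $z\in[-1,1]^J$, such that:*

*(i) $h_z(\Gamma(x))=\phi(x;z)$ for all $x$ and $z$;*

*(ii) $\mathbb E\,h_W(y)\ge0.1\|y\|-2R_k$ for every $\omega$ and every $y$.*

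*Proof.* **The space.** Choose a Euclidean unit vector $\psi_I$ for each of the $2J-1$ nodes, so that

$$|\langle\psi_I,\psi_{I'}\rangle|\le\frac{0.01}{(H+1)^2}\qquad\text{for }I\ne I'.$$

By Hoeffding's inequality and a union bound, normalized random sign vectors in dimension $O(H^5)$ have this property with positive probability.

Call a family $\mathcal A$ of nodes *admissible* if it consists of at most $H+1$ pairwise disjoint nodes. On the span of the $\psi_I$, define the norm

$$\|y\|:=2\max_{\mathcal A\text{ admissible}}\ \sum_{I\in\mathcal A}|\langle\psi_I,y\rangle|.$$

For a leaf $j$, let $v_j:=\sum_{I\ni j}\psi_I$, a sum of $H+1$ terms.

Consider $w=\sum_{I\in\mathcal A}\alpha_I\psi_I$ with $\mathcal A$ admissible and $|\alpha_I|\le2$. Let $\alpha(j)$ be the coefficient of the node in $\mathcal A$ that contains $j$, or zero if there is none. Then

$$\|w\|_*\le\tfrac12\max_I|\alpha_I|\qquad\text{and}\qquad|\langle w,v_j\rangle-\alpha(j)|\le0.02. \tag{8}$$

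The first bound follows from the definition of the norm. The second holds because there are at most $(H+1)^2$ cross terms. Taking coefficients $\pm2$ shows that $\|v_j\|\le2.02$.

**The curve and the losses.** Let $\Gamma$ start at zero and have velocity $v_j$ on $[R_{j-1},R_j]$. Define

$$h_z(y):=\sup\big\{\langle w,y\rangle+t:\ \|w\|_*\le1,\ \ \langle w,\Gamma(x)\rangle+t\le\phi(x;z)\text{ for all }x\in\mathcal X\big\}.$$

The pair $(0,-R_J)$ is feasible, and $x=0$ forces $t\le0$. Hence $h_z$ is finite, convex and 1-Lipschitz. By construction, $h_z(\Gamma(x))\le\phi(x;z)$.

**Proof of (i).** Fix a leaf $j$. The leaf itself and the $H$ siblings along its path form an admissible partition of the leaves. Give coefficient $2$ to the nodes left of $j$, and $-2$ to those right of $j$. By (8) and continuity, some coefficient in $[-2,2]$ for the leaf makes $\langle w,v_j\rangle=z_j$. Also $\|w\|_*\le1$.

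By (8), the function $\phi(x;z)-\langle w,\Gamma(x)\rangle$ decreases before the $j$-th piece, is constant on it, and increases after it. Let $t$ be its minimum. Then $(w,t)$ is feasible and attains $\phi(x;z)$ throughout the $j$-th piece.

**Proof of (ii).** Let $\mathcal A$ consist of the unchosen right children of nodes on the true path. This family is admissible and partitions $\{k+1,\dots,J\}$. Define

$$w_\xi:=\sum_{O\in\mathcal A}1.5\,\big(\xi_{\operatorname{parent}(O)}-0.9\big)\,\psi_O.$$

Its coefficients are $0.15$ or $-1.35$. Thus $\mathbb Ew_\xi=0$ and $\|w_\xi\|_*\le0.675$. For $j>k$, Lemma 7 and (8) give

$$W_j-\langle w_\xi,v_j\rangle\ge\min\{0.8-0.15,\ -1+1.35\}-0.02=0.33.$$

For $j\le k$, the same difference is at least $-1.02$.

Given $y$, choose $w_0$ with $\|w_0\|_*=0.1$ and $\langle w_0,y\rangle=0.1\|y\|$. Then $|\langle w_0,v_j\rangle|\le0.202$ and $\|w_\xi+w_0\|_*\le1$.

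The function $\phi(x;W)-\langle w_\xi+w_0,\Gamma(x)\rangle$ vanishes at zero. Its slope is at least $-2$ before $R_k$ and positive afterwards, so it is everywhere at least $-2R_k$. The pair $(w_\xi+w_0,\,-2R_k)$ is therefore feasible, and

$$h_W(y)\ge\langle w_\xi,y\rangle+0.1\|y\|-2R_k.$$

Taking expectations proves (ii). ∎

Inequalities (8) and $\|v_j\|\le2.02$ also hold in $\mathbb R^J$ with the norm $2\|\cdot\|_1$, taking $\psi_I$ to be the indicator of $I$ and $v_j$ the $j$-th basis vector. This gives the $\ell_1$ bound mentioned in Section 5.

### D.5 Proof of Theorem 2

Take $H=\lfloor c_1\kappa^{1/5}\rfloor$ for a small universal constant $c_1$. Since $\kappa$ is large, $H\ge2$, $R_J\le\rho$, the dimension in Lemma 8 is at most $p$, and $\ln H=\Omega(\ln\kappa)$. Set

$$m(x;s)=A\pi^{-1/2}\,\Gamma(x),\qquad h(y;s)=A\pi^{-1/2}\,h_W(\sqrt\pi\,y).$$

The loss is convex and 1-Lipschitz, and (2) holds with $L=2.02$. By Lemma 8(i), $F$ equals $\sqrt\pi$ times (6).

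A predictor takes a single value on the active samples, which we write as $\pi^{-1/2}y$. If its gap is at most $0.4\sqrt\pi R_k$, then $\mathbb E\,h_W(y)\le-0.4R_k$.

Since $h_W$ is 1-Lipschitz and $h_W(0)=0$, this implies $\|y\|\ge0.4R_k$. By Lemma 8(ii), it also implies $\|y\|\le16R_k$. Thus $(\ast)$ holds, and (7) completes the proof. ∎
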